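\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{MLorc-Lion as Perturbed signSGD:\\ A Short Convergence Proof for Momentum Low-rank Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Storing momentum in low-rank form lowers the memory cost of fine-tuning large language models. Shen et al.\ introduced such a method, MLorc, and showed that its Lion version converges at rate $O(\sqrt{dL\Delta/T}+\sigma\sqrt{d/b})$ on an $m\times n$ weight matrix, where $d=mn$. We give a much shorter proof of their theorem. The key idea is to bound the size of the stored momentum instead of its error. Randomized SVD is an orthogonal projection, so the stored momentum is on average no larger than the gradients, and the algorithm is a small perturbation of signSGD. The proof consists of one elementary lemma and the descent inequality. It needs no low-rank approximation theory and no recursion for the momentum error. It also removes the conditions on rank and oversampling, gives constants independent of $\beta_2$, and widens the admissible range of $\beta_1$ from order $1/\sqrt{mn}$ to order $1/\sqrt m$.
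\end{abstract}

\section{INTRODUCTION}

Optimizer states account for a large share of the memory used to fine-tune large language models (LLMs), since each momentum buffer is as large as the model. MLorc \citep{shen2026} reduces this cost by replacing the momentum, after every step, with the factors of its Randomized SVD (RSVD) \citep{halko2011}. The main theorem of that work, Theorem~3.3, states that MLorc combined with Lion \citep{chen2023} has the sample complexity known for uncompressed Lion \citep{dong2024}.

The existing proof treats the momentum as an estimator of the true gradient. It derives a recursion for the estimation error, unrolls it, and bounds three weighted sums, which come from gradient drift, sampling noise and compression. The third sum requires the expected-error bound for Gaussian sketches \citep[Theorem~10.5]{halko2011} and the Eckart--Young--Mirsky theorem. It is finally absorbed by assuming that $\beta_1$, the weight of the momentum in the update, is small.

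We show that this assumption makes the preceding steps unnecessary. Each update of MLorc-Lion already contains the current gradient in uncompressed form. When $\beta_1$ is small, the momentum need not be accurate. It only has to be not too large, and a projection cannot enlarge it.

This paper makes the following contributions:
\begin{itemize}
\item We give a self-contained proof of the MLorc-Lion convergence theorem. It rests on one deterministic inequality, valid for every sequence of gradients and every outcome of the sketches.
\item At no extra cost, the proof gives explicit constants and weaker hypotheses. In particular, it covers oversampling $p=0$, which \citet{shen2026} use in their experiments but exclude from their theorem.
\item Separately from the proof, we show by example that the order $1/\sqrt m$ of our condition on $\beta_1$ is optimal for a guarantee that holds for all $n$ and $\beta_2$.
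\end{itemize}

\section{RELATED WORK}

\textbf{Sign-based optimization.} \citet{bernstein2018} analyzed large-batch signSGD in the $\ell_1$ norm by applying the descent inequality, charging wrong signs to the gradient error, and telescoping. Our argument has the same outline. The scalar inequality \eqref{eq:scalar} below is a standard way to charge wrong signs, and versions of it appear in \citet{dong2024} and \citet{shen2026}. Analyses of signSGD with momentum \citep{sun2023} and of Lion \citep{dong2024,jiang2025,yu2026} control the distance between the momentum and the true gradient. This lets them use small batches, which the theorem studied here does not claim to do.

\textbf{Low-rank momentum.} The closest work is \citet{shen2026}, to whom the algorithm and the theorem are due. Theirs is the only earlier proof of this theorem that we know of. We keep their idea of using a small $\beta_1$ to absorb a term proportional to the gradient norms. MoFaSGD \citep{mahdavinia2025} also stores a factorized momentum, and its analysis likewise bounds the factorization error. Closer in spirit to our approach, \citet{yang2026} add the residual gradient to subspace versions of momentum SGD and Muon, and obtain rates for an arbitrary subspace. Their proofs use virtual iterates and momentum tracking.

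\textbf{Matrix compression.} The description of RSVD as a projection is part of its construction in \citet{halko2011}, and it is classical that projections do not increase Euclidean norms. \citet{qin2026}, for example, use this property of the truncated SVD to check that a low-rank momentum has finite second moments. Our observation is that the MLorc-Lion theorem requires no other property of the compression.

\section{PRELIMINARIES AND MAIN RESULT}

This section recalls the algorithm, states the guarantee, and compares the two proofs.

\subsection{Preliminaries}

\textbf{Notation.} Matrices are $m\times n$ unless stated otherwise, and $d=mn$. We write $\ip{A}{B}=\sum_{i,j}A_{ij}B_{ij}$, with associated norm $\|A\|_F$. Let $\|A\|_{1,1}=\sum_{i,j}|A_{ij}|$, and let $\|A\|_{2,1}$ be the sum of the Euclidean norms of the columns of $A$. For an orthogonal projector $P$ on $\R^m$, comparing one column at a time gives
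\begin{equation}\label{eq:norms}
\|PA\|_{2,1}\le\|A\|_{2,1}\le\|A\|_{1,1}\le\sqrt m\,\|A\|_{2,1}.
\end{equation}
The function $\sign$ acts entrywise, with $\sign(0)=0$.

\textbf{MLorc-Lion.} The algorithm \citep[Algorithm~2]{shen2026} has a learning rate $\alpha>0$, coefficients $\beta_1,\beta_2\in[0,1)$, a batch size $b$, a rank $r\ge1$ and an oversampling parameter $p\ge0$. It starts from a given $W_1$ and from $\tilde m_0=0$. At step $t$ it draws $b$ fresh independent samples, forms $g_t=\frac1b\sum_{i=1}^b\nabla f(W_t;\xi_t^i)$, and sets
\begin{equation}\label{eq:alg}
\begin{aligned}
c_t&=\beta_1\tilde m_{t-1}+(1-\beta_1)g_t, &\qquad W_{t+1}&=W_t-\alpha\sign(c_t),\\
m_t&=\beta_2\tilde m_{t-1}+(1-\beta_2)g_t, &\qquad \tilde m_t&=U_t\Sigma_tV_t^\top,
\end{aligned}
\end{equation}
where $(U_t,\Sigma_t,V_t)=\mathrm{RSVD}(m_t,r,p)$. By the definition of RSVD (Appendix~\ref{app:rsvd}),
\begin{equation}\label{eq:proj}
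\tilde m_t=P_tm_t\quad\text{for some orthogonal projector $P_t$ on $\R^m$.}
\end{equation}

\subsection{Convergence Analysis}

The assumptions on the loss $f:\R^{m\times n}\to\R$ are those of \citet{shen2026}.

\begin{assumption}\label{ass:smooth}
There is $L>0$ such that $\|\nabla f(W)-\nabla f(W')\|_F\le L\|W-W'\|_F$ for all $W,W'$.
\end{assumption}

\begin{assumption}\label{ass:var}
At every $W$, the sampled gradient satisfies $\E[\nabla f(W;\xi)]=\nabla f(W)$ and $\E\|\nabla f(W;\xi)-\nabla f(W)\|_F^2\le\sigma^2$.
\end{assumption}

\begin{theorem}[informal]\label{thm:main}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:var} hold, and let $\Delta=f(W_1)-\inf_Wf(W)$. If $\beta_1\le1/(4\sqrt m)$, then MLorc-Lion with a suitable learning rate satisfies
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=1}^T\E\|\nabla f(W_t)\|_{1,1}\le\frac92\,\frac{\sqrt{dL\Delta}}{\sqrt T}+3\,\frac{\sigma\sqrt d}{\sqrt b}.
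\end{equation}
\end{theorem}

Appendix~\ref{app:proof} gives the precise statement and its proof. \citet{shen2026} assume $r,p\ge2$, $r+p\le\min\{m,n\}$ and $\beta_1\le1/(4\gamma\sqrt d)$, where $\gamma=(1+r/(p-1))^{1/2}$. Since $\gamma\ge1$ and $d\ge m$, Theorem~\ref{thm:main} covers all of their parameter choices.

The right side of \eqref{eq:rate} is at most $\epsilon$ once $T\ge81dL\Delta\epsilon^{-2}$ and $b\ge36d\sigma^2\epsilon^{-2}$. This recovers both of their complexity bounds: $O(\Delta Ld\epsilon^{-2})$ steps for exact gradients, and $O(\Delta Ld^2\sigma^2\epsilon^{-4})$ samples for noisy gradients with $b=\Theta(d\sigma^2\epsilon^{-2})$.

\subsection{Comparison with the Original Proof}

A signSGD step has inner product $\ip{g_t}{\sign(g_t)}=\|g_t\|_{1,1}$ with the sampled gradient. Lemma~\ref{lem:align} shows that, summed over any run, the steps of MLorc-Lion retain at least a third of this amount. The rest of the proof is the usual analysis of signSGD.

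The lemma compares the update with $g_t$ rather than with $\nabla f(W_t)$. It therefore involves neither the loss nor probability, and the noise never has to be followed through the momentum. Table~\ref{tab:compare} lists the steps that are removed as a result.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs. Both also use the descent inequality, the mini-batch variance bound and a scalar sign inequality.}
\label{tab:compare}
\small
\begin{tabular}{lll}
\toprule
 & \citet{shen2026} & This paper\\
\midrule
Fact about RSVD & expected error of a Gaussian sketch & it is a projection\\
Singular values of $m_t$ & Eckart--Young--Mirsky theorem & not needed\\
Momentum & unrolled recursion for $c_t-\nabla f(W_t)$ & one triangle inequality, summed\\
Gradient drift & weighted sum, by smoothness & not needed\\
Accumulated noise & weighted sum, by martingale orthogonality & not needed\\
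Compression error & weighted double sum & not needed\\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSIONS AND FUTURE WORK}

We proved the convergence theorem for MLorc-Lion using only the fact that its compression is a projection. The proof also clarifies the scope of the theorem. It remains valid for $P_t=0$, so the guarantee shows that compressed momentum does little harm, and says nothing about its benefit. Like the original theorem, ours does not cover the customary choice $\beta_1=0.9$.

Two questions remain: (1) which conditions on the gradients or on $\beta_2$ allow a dimension-free $\beta_1$, given that Appendix~\ref{app:sharp} rules this out in general; (2) whether a similarly short argument exists for MLorc-AdamW.

\appendix
\section*{Appendix}

Appendix~\ref{app:rsvd} recalls RSVD, and Appendix~\ref{app:proof} contains the whole proof of Theorem~\ref{thm:main}. Appendix~\ref{app:extra}, which the proof does not use, compares our bound with the original formal statement and examines the condition on $\beta_1$.

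\section{Details on RSVD}\label{app:rsvd}

On input $A$, RSVD draws a fresh standard Gaussian matrix $\Omega\in\R^{n\times(r+p)}$ and computes a thin QR factorization $A\Omega=QR$. It then computes an SVD $Q^\top A=\tilde U\Sigma V^\top$ and returns $(U,\Sigma,V)$ with $U=Q\tilde U$. Hence
\[
U\Sigma V^\top=QQ^\top A.
\]
Since $Q$ has orthonormal columns, this is \eqref{eq:proj}. If only the leading $r$ singular triplets are kept, the result is $U_rU_r^\top A$, where $U_r$ consists of the first $r$ columns of $U$. So \eqref{eq:proj} holds for that variant too.

\section{Proofs}\label{app:proof}

\subsection{Lemma}

\begin{lemma}\label{lem:align}
If $0\le\beta_1\le1/(4\sqrt m)$ and $0\le\beta_2<1$, then every run of \eqref{eq:alg} satisfies
\[
\sum_{t=1}^T\ip{g_t}{\sign(c_t)}\ge\frac13\sum_{t=1}^T\|g_t\|_{1,1}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:proj}, \eqref{eq:norms} and the triangle inequality,
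\[
\|\tilde m_t\|_{2,1}\le\beta_2\|\tilde m_{t-1}\|_{2,1}+(1-\beta_2)\|g_t\|_{1,1}.
\]
Sum over $t=1,\dots,T$. Since $\tilde m_0=0$, the sum on the left is at least $\sum_{t=1}^T\|\tilde m_{t-1}\|_{2,1}$. Rearranging and dividing by $1-\beta_2$ gives
\begin{equation}\label{eq:size}
\sum_{t=1}^T\|\tilde m_{t-1}\|_{2,1}\le\sum_{t=1}^T\|g_t\|_{1,1}.
\end{equation}
Next, $\sign(c_t)=\sign(g_t+\lambda\tilde m_{t-1})$, where $\lambda=\beta_1/(1-\beta_1)\le1/(3\sqrt m)$. For real $x,y$,
\begin{equation}\label{eq:scalar}
x\sign(x+y)=|x+y|-y\sign(x+y)\ge|x|-2|y|.
\end{equation}
Applying this to each entry and then using \eqref{eq:norms}, we get
\[
\ip{g_t}{\sign(c_t)}\ge\|g_t\|_{1,1}-2\lambda\|\tilde m_{t-1}\|_{1,1}\ge\|g_t\|_{1,1}-\tfrac23\|\tilde m_{t-1}\|_{2,1}.
\]
Summing over $t$ and applying \eqref{eq:size} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Formal statement of Theorem~\ref{thm:main}.} Let Assumptions~\ref{ass:smooth} and~\ref{ass:var} hold. Run \eqref{eq:alg} with $0\le\beta_1\le1/(4\sqrt m)$, $0\le\beta_2<1$, and any $r\ge1$, $p\ge0$, $b\ge1$ and $\alpha>0$. Then for every $T\ge1$,
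\begin{equation}\label{eq:formal}
\frac1T\sum_{t=1}^T\E\|\nabla f(W_t)\|_{1,1}\le3\left[\frac{f(W_1)-\E f(W_{T+1})}{\alpha T}+\frac{dL\alpha}2+\frac{\sigma\sqrt d}{\sqrt b}\right].
\end{equation}
In particular, if $0<\Delta<\infty$, then \eqref{eq:rate} holds for $\alpha=\sqrt{\Delta/(LdT)}$. (If $\Delta=0$, this choice keeps the iterates at a minimizer, and \eqref{eq:rate} is trivial.)

\begin{proof}
We have $\|\sign(c_t)\|_F\le\sqrt d$. The descent inequality for $L$-smooth functions, followed by Cauchy--Schwarz, gives
\begin{align*}
f(W_{t+1})-f(W_t)&\le-\alpha\ip{\nabla f(W_t)}{\sign(c_t)}+\frac{dL\alpha^2}2\\
&\le-\alpha\ip{g_t}{\sign(c_t)}+\alpha\sqrt d\,\|g_t-\nabla f(W_t)\|_F+\frac{dL\alpha^2}2.
\end{align*}
Sum over $t$ and apply Lemma~\ref{lem:align}:
\[
\frac\alpha3\sum_{t=1}^T\|g_t\|_{1,1}\le f(W_1)-f(W_{T+1})+\frac{TdL\alpha^2}2+\alpha\sqrt d\sum_{t=1}^T\|g_t-\nabla f(W_t)\|_F.
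\]
Given $W_t$, the batch gradient $g_t$ has mean $\nabla f(W_t)$ and variance at most $\sigma^2/b$. By Jensen's inequality,
\[
\E\|g_t\|_{1,1}\ge\E\|\nabla f(W_t)\|_{1,1},\qquad \E\|g_t-\nabla f(W_t)\|_F\le\sigma/\sqrt b.
\]
All expectations are finite, because each $W_t$ takes finitely many values. Taking expectations and dividing by $\alpha T/3$ proves \eqref{eq:formal}. For \eqref{eq:rate}, use $f(W_1)-\E f(W_{T+1})\le\Delta$ and substitute the value of $\alpha$.
\end{proof}

\section{Additional Results}\label{app:extra}

\subsection{Relation to the Original Formal Statement}

For a general learning rate, \citet[Appendix~B.2]{shen2026} bound the left side of \eqref{eq:formal} by a constant multiple of
\begin{multline}\label{eq:orig}
\frac{f(W_1)-\E f(W_T)}{\alpha T}+dL\alpha+\gamma\frac{\sigma\sqrt d}{\sqrt b}\\
+\frac{\sigma\sqrt d}{\sqrt b\,T(1-\beta_2)}+\frac{2L\alpha\beta_1d}{1-\beta_2}+\bigl(|\beta_1-\beta_2|+1-\beta_1\bigr)\frac{\sigma\sqrt d}{\sqrt{b(1-\beta_2)}},
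\end{multline}
where we have made the expectation of $f(W_T)$ explicit. The second line is nonnegative and $\gamma\ge1$. Thus \eqref{eq:formal} is at least as strong term by term, except that it ends at $W_{T+1}$ rather than $W_T$.

This difference is immaterial. For $T\ge2$, put $a_t=\E\|\nabla f(W_t)\|_{1,1}$. Smoothness gives $a_T\le a_{T-1}+dL\alpha$, so \eqref{eq:formal} for $T-1$ steps yields
\[
\frac1T\sum_{t=1}^Ta_t\le\frac2T\sum_{t=1}^{T-1}a_t+\frac{dL\alpha}T\le6\left[\frac{f(W_1)-\E f(W_T)}{\alpha T}+\frac{dL\alpha}2+\frac{\sigma\sqrt d}{\sqrt b}\right],
\]
which is at most $6$ times \eqref{eq:orig}. For $T=1$ the index has to be read as $T+1$, since otherwise \eqref{eq:orig} tends to $0$ when $\sigma=0$ and $\alpha\to0$.

\subsection{The Condition on $\beta_1$}\label{app:sharp}

The next example shows that a small $\beta_1$ is required by the statement itself, for RSVD as listed by \citet{shen2026}, which keeps all $r+p$ triplets. It uses a familiar device: the expected step points uphill on a region where the loss is linear. See \citet{karimireddy2019} for signSGD and \citet{prefira2026} for a subspace method.

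\begin{proposition}
Let $\ell=r+p$, $m=\ell+k$, $\beta_2=0$ and $6/\sqrt k\le\beta_1<1$. There exist $n$, a smooth convex $f\ge0$, a point $W_1$ and constants $\alpha_0,\kappa>0$ such that MLorc-Lion with exact gradients has $\E\|\nabla f(W_t)\|_{1,1}\ge\kappa$ for all $t\ge1$ and all $0<\alpha\le\alpha_0$.
\end{proposition}

\begin{proof}
Put $\lambda=\beta_1/(1-\beta_1)\ge6/\sqrt k$, and note that $k>36$. Let $w\in\R^m$ be the indicator vector of the last $k$ coordinates, and define
\[
u=e_1+w/\sqrt k,\qquad v=e_1-2w/k,\qquad H=[u,e_2,\dots,e_\ell]\in\R^{m\times\ell}.
\]
Let $P$ be the orthogonal projector onto the range of $H$. Then $Pv=\theta u$ with $\theta=\frac12-\frac1{\sqrt k}>\frac13$, so $v+\lambda Pv$ is strictly positive on the support of $v$. Consequently,
\begin{equation}\label{eq:uphill}
\ip{v}{\sign(v+\lambda P'v)}=1-2=-1\quad\text{for all $P'$ close enough to $P$.}
\end{equation}

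Let $G=[N^{2/3}H,v,\dots,v]$ contain $N$ copies of $v$, so that $n=\ell+N$. The sketch $G\Omega$ has rank $\ell$ almost surely, and RSVD maps $G$ to $\Pi G$, where $\Pi$ projects onto the range of $G\Omega$. The matrix $N^{-2/3}G\Omega$ has the law of $H\Omega'+N^{-1/6}vz^\top$, with $\Omega'\in\R^{\ell\times\ell}$ and $z\in\R^\ell$ independent standard Gaussians. Now $\Omega'$ is almost surely invertible, and the range projector is continuous at matrices of full column rank. Hence $\Pi\to P$ in probability as $N\to\infty$.

Set $X=\ip{G}{\sign(G+\lambda\Pi G)}$. The first $\ell$ columns contribute at most $N^{2/3}\|H\|_{1,1}$ in absolute value, so \eqref{eq:uphill} and bounded convergence give $\E X/N\to-1$. Fix $N$ with $\E X<0$. Let $X_1=\|G\|_{1,1}$, and for $t\ge2$ let $X_t$ be the copy of $X$ defined by the matrix $\Omega$ drawn at step $t-1$. These copies are independent, so $\sum_{s\le t}X_s\to-\infty$ almost surely by the strong law of large numbers. Thus there is $M>0$ such that, with probability at least $\frac12$, all these partial sums are at most $M$.

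Finally, let $f(W)=h(\ip GW)$, where $h(x)=x^2/2$ for $|x|\le1$ and $h(x)=|x|-\frac12$ otherwise. Then $f$ is convex, nonnegative and $\|G\|_F^2$-smooth, and $\nabla f(W)=G$ whenever $\ip GW\ge1$. Choose $W_1$ with $\ip G{W_1}=2$, and let $\alpha\le\alpha_0=1/M$. Since $\beta_2=0$, we have $m_t=g_t$. On the event above, induction therefore gives
\[
g_t=G,\qquad \ip G{W_{t+1}}=2-\alpha\sum_{s=1}^tX_s\ge1\qquad\text{for all }t\ge1.
\]
The claim follows with $\kappa=\|G\|_{1,1}/2$.
\end{proof}

In this example $\sigma=0$, and $\alpha=\sqrt{\Delta/(LdT)}$ is below $\alpha_0$ for large $T$. So \eqref{eq:rate} fails, whatever constants are used. For fixed $r+p$, the threshold $1/(4\sqrt m)$ is therefore optimal up to a constant factor among conditions that do not involve $n$ or $\beta_2$.

\end{document}
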